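# Convex Relaxation and Unique Solvability under All Linear Perturbations. Applications to Chebyshev Sets and Integral Functionals

Claude

*Autonomous unpublished manuscript*

We minimize a supercoercive function $\varphi$, bounded and uniformly convex on bounded sets, over a closed subset $F$ of a separable reflexive space. Either $F$ is bounded, or the space is Hilbert and $\varphi=\frac12\|\cdot\|^2$. We assume that, under finitely many additional linear constraints, the optimal value is lower semicontinuous and is attained when finite. We prove that the weak relaxation of the problem is convex if and only if $F$ is a Hausdorff limit of sets on which *every* linear perturbation of $\varphi$ has exactly one minimizer. In particular, every nonempty set defined by closed pointwise constraints in $L^2(\Omega;\mathbb R^m)$ is a Hausdorff limit of Chebyshev sets.

*Keywords:* Relaxed minimization problem, approximate minima, Chebyshev set, Lyapunov convexity, integral functional

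*2020 Mathematics Subject Classification:* Primary 49J45, 41A65; Secondary 49J53, 90C48

## 1. Introduction

Let $X$ be a separable reflexive real Banach space with dual $Y$. Let $\varphi:X\to\mathbb R$ be convex and supercoercive, and both bounded and uniformly convex on bounded sets. A nonempty closed set $F\subset X$ defines the family of problems
$$(\mathcal P_y):\quad \text{minimize }\ \varphi(x)-\langle x,y\rangle\ \text{ s.t. } x\in F\qquad(y\in Y).$$
The function $h:=\varphi+\mathrm i_F$ has two natural relaxations: its weakly lower semicontinuous envelope $\overline h$ and its bi-conjugate $h^{**}$. López and Volle [11] expressed the minimizers of $h^{**}$ through the approximate minimizers of $h$. They also extended a rule of subdifferential calculus to the nonconvex functions for which the two relaxations agree:
$$\overline h=h^{**}.\tag{1}$$
Integral functionals are the standard examples [5].

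We call $F$ *$\varphi$-Chebyshev* if each $(\mathcal P_y)$ has exactly one solution. For $\varphi=\frac12\|\cdot\|^2$ on a Hilbert space, these are the usual Chebyshev sets. Best approximation is one of the problems to which the formula of [11] was applied in [6].

For any $F$, the problem $(\mathcal P_y)$ has a unique solution for generic $y$ [16]. Requiring this for all $y$ forces convexity when the data are weakly lower semicontinuous; see Klee [9] and Asplund [1] for sets, and [3, 14, 15, 17] for functions. Johnson [7] found a nonconvex Chebyshev set in an incomplete inner product space. The recent preprint [19], which is the work closest to ours, answers Klee's question by constructing two nonconvex Chebyshev sets in Hilbert spaces, one of them in $\ell^2$. Both have a bounded convex complement. The question then becomes which nonconvex shapes are compatible with unique solvability.

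We show that, up to an arbitrarily small change of $F$ and under a closedness assumption, the answer is condition (1). The assumption is that, for each continuous linear map $\pi:X\to\mathbb R^n$, the value $\inf\{h(x):\pi x=t\}$ is lower semicontinuous in $t$ and is attained when finite. Suppose this holds, and that either $F$ is bounded or $\varphi=\frac12\|\cdot\|^2$ on a Hilbert space. Then Theorem 3.5 states that
$$\overline h=h^{**}\iff F\text{ is a Hausdorff limit of }\varphi\text{-Chebyshev sets}.$$
The implication "$\Leftarrow$" needs none of these additional assumptions. The main work is in "$\Rightarrow$", where ties between minimizers must be broken for all $y$ at once without losing existence for any $y$. The proof does not rely on [19].

Section 4 gives three applications. Corollary 4.2 approximates by Chebyshev sets all sets given by closed pointwise constraints in $L^2$. Theorem 4.3 approximates nonconvex integral functionals with standard growth, uniformly on bounded sets, by functions that are uniquely solvable under all linear perturbations. Corollary 4.4 shows that every nonempty closed subset of $\ell^2$ is, up to $\varepsilon$, a linear section of a Chebyshev set.

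## 2. Notation and basic tools

Throughout, $X$ and $\varphi$ are as in the Introduction, and topological terms refer to the norm unless we say otherwise. We refer to [18] for convex analysis and to [4] for renorming and differentiability.

We denote by $\mathbb B$ the closed unit ball, by $B(x,r)$ an open ball, by $d(\cdot,F)$ the distance to $F$, and by $\mathrm i_F$ the indicator function of $F$. We write $[h\le k]:=\{x:h(x)\le k(x)\}$. For $E\subset Y$, the notation $x\perp E$ means that $\langle x,e\rangle=0$ for all $e\in E$. The class of proper convex lower semicontinuous (lsc) functions is $\Gamma(X)$.

A proper function $h$ is *supercoercive* if it is bounded below and $h(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. In that case $h^*$ is finite and continuous, and $h^{**}$ is supercoercive. We abbreviate $h-\langle\cdot,y\rangle$ to $h-y$ and put $M_\varepsilon h(y):=\varepsilon\text{-}\operatorname{argmin}(h-y)$. For supercoercive $h$, the formula of López and Volle [11, Theorems 3.3 and 3.5] reads
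$$\partial h^*(y)=\operatorname{argmin}(h^{**}-y)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,M_\varepsilon h(y).\tag{2}$$

The following consequences of weak compactness and of the continuity of $Q^*$ will be used repeatedly.

**(W)** Let $Q\in\Gamma(X)$ be supercoercive. Every minimizing sequence of $Q-y$ has a subsequence $(x_n)$ that converges weakly to some $x\in\partial Q^*(y)$, with $Q(x_n)\to Q(x)$. If $y_n\to y$, every bounded sequence $x_n\in\partial Q^*(y_n)$ is minimizing for $Q-y$.

The function $\varphi$ is Lipschitz on bounded sets. By uniform convexity, for all $R,\delta>0$ there is $\gamma(R,\delta)>0$ such that
$$\varphi(z)\ge\varphi(x)+\langle z-x,p\rangle+\gamma(R,\delta)\quad\text{if }\ \|x\|\le R,\ p\in\partial\varphi(x),\ \|z-x\|\ge\delta.\tag{3}$$
In particular, if $p\in\partial\varphi(x)$, every minimizing sequence of $\varphi-p$ converges to $x$. It follows that $\varphi$-Chebyshev sets are closed.

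For a continuous linear map $\pi:X\to\mathbb R^n$, let
$$V_\pi(h):=\{(\pi x,r):x\in X,\ h(x)\le r\}\subset\mathbb R^n\times\mathbb R.$$
The closedness assumption of the Introduction says that all these sets are closed. By the definition of the weak topology,
$$\overline h(x)\le r\iff(\pi x,r)\in\operatorname{cl}V_\pi(h)\ \text{ for every }\pi.\tag{4}$$

We say that $h$ has the *Lyapunov property* if, for every $x\in\operatorname{dom}h^{**}$ and every finite $E\subset Y$, there is $z\in X$ with $z-x\perp E$ and $h(z)\le h^{**}(x)$.

**Lemma 2.1.** *For a supercoercive function $h$, the following are equivalent:*

(a) *$h$ has the Lyapunov property;*

(b) *all the sets $V_\pi(h)$ are closed and convex;*

(c) *all the sets $V_\pi(h)$ are closed, and $\overline h=h^{**}$.*

**Proof.** Statement (a) means that $V_\pi(h)=V_\pi(h^{**})$ for all $\pi$. The latter set is convex, and it is closed because the level sets of $h^{**}$ are weakly compact. So (a) implies (b). Under (b), $\overline h$ is convex by (4), hence equal to $h^{**}$. Under (c), (4) gives $V_\pi(h^{**})\subset\operatorname{cl}V_\pi(h)=V_\pi(h)$. $\square$

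Finally, we call a supercoercive $Q\in\Gamma(X)$ *regular* if, for every $y\in Y$,
$$(x_n)\text{ minimizing for }Q-y,\quad y_n\in\partial Q(x_n)\quad\Longrightarrow\quad y_n\to y.$$

**Lemma 2.2.** *A supercoercive $Q\in\Gamma(X)$ is regular provided that, for all $y\in Y$ and $\delta\in\,]0,1[$,*
$$\inf_{\|w-y\|=\delta}\Big\{Q^*(y)+Q^*(w)-2Q^*\Big(\frac{y+w}2\Big)\Big\}>0.\tag{5}$$

**Proof.** Let $x_n,y_n$ be as in the definition. The convex function $Q^*+Q(x_n)-\langle x_n,\cdot\rangle$ is nonnegative, vanishes at $y_n$, and takes at $y$ a value $\varepsilon_n\to0$. On $[y,y_n]$ it therefore lies between $0$ and $\varepsilon_n$. If $\|y_n-y\|\ge\delta$, the infimum in (5) is at most $2\varepsilon_n$. This can happen for only finitely many $n$. $\square$

## 3. A characterization of the limits of $\varphi$-Chebyshev sets

Two lemmas prepare the construction. The first will choose one solution of each problem so that the chosen solutions do not accumulate at a rejected one. Its proof is a parametric variant of the Lusin scheme that represents a Polish space as a one-to-one continuous image of a closed subset of $\mathbb N^{\mathbb N}$ [8, Theorem 7.9].

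**Lemma 3.1.** *Let $Z\subset Y$, and let $P(y)$, $y\in Z$, be nonempty closed subsets of $X$. Assume that:*

(a) *for every open $O\subset X$, the set $P^-(O):=\{y\in Z:P(y)\cap O\ne\emptyset\}$ is an $F_\sigma$ subset of $Y$;*

(b) *for every $\delta>0$ there is $r(\delta)>0$ such that no set $P(y)\cap B(z,\delta)$, with $y\in Z$ and $z\in P(y)$, can be covered by finitely many sets of diameter at most $r(\delta)$.*

*Then $P$ has a selection $T:Z\to X$ whose graph is closed in $Y\times X$.*

**Proof.** Choose $\rho_k>0$ with $4\rho_1\le r(1)$ and $4\rho_{k+1}\le\min\{\rho_k/16,\ r(\rho_k/16)\}$. Let $(x_n)$ be dense in $X$, and put
$$O_n^k:=B(x_n,2\rho_k)\setminus\bigcup_{m<n}(x_m+\rho_k\mathbb B).$$
For fixed $k$, these open sets cover $X$ and have diameter at most $4\rho_k$. A ball of radius $\rho_k/2$ lies in some $x_m+\rho_k\mathbb B$, so it meets $O_n^k$ for only finitely many $n$.

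We construct $F_\sigma$ sets $Z_s$, indexed by finite sequences $s=(n_1,\dots,n_k)$, with $Z_\emptyset=Z=P^-(X)$ and $Z_s\subset P^-(O^k_{n_k})$ for $k\ge1$. Given $Z_s$, write it as an increasing union of closed sets $C_n$. Call $n$ *admissible* if $k=0$ or
$$O_n^{k+1}\subset O^k_{n_k}+(\rho_k/8)\mathbb B.$$
Put $U_n:=C_n\cap P^-(O_n^{k+1})$ if $n$ is admissible, and $U_n:=\emptyset$ otherwise.

For each $y\in Z_s$, the set $P(y)$ meets $O_n^{k+1}$ for infinitely many admissible $n$. For $k=0$ this follows from (b) with $\delta=1$. For $k\ge1$, apply (b) with $\delta=\rho_k/16$ at a point of $P(y)\cap O^k_{n_k}$. Hence $Z_s=\bigcup_nU_n$.

Write each $U_n$ as a countable union of closed sets, list all these closed sets in one sequence, and remove from each its predecessors. This gives a partition of $Z_s$ into $F_\sigma$ sets $Z_{(s,n)}\subset U_n$. Observe that
$$\operatorname{cl}Z_{(s,n)}\subset C_n\subset Z_s.\tag{6}$$

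Each $y\in Z$ now determines a sequence $(n_k(y))_{k\ge1}$. Pick $z_k\in P(y)\cap O^k_{n_k(y)}$. By admissibility, all $z_l$ with $l\ge k$ lie within $\rho_k/4$ of $O^k_{n_k(y)}$. So $(z_k)$ converges to a point $T(y)\in P(y)$, and
$$d\big(T(y),O^k_{n_k(y)}\big)\le\rho_k/4.$$
In particular, $\operatorname{diam}T(Z_s)\le5\rho_k$ when $s$ has length $k\ge1$.

Let $y_m\in Z$, $y_m\to y$ and $T(y_m)\to z$. For each $k$, the set $O^k_{n_k(y_m)}$ meets $B(z,\rho_k/2)$ when $m$ is large, so $n_k(y_m)$ takes finitely many values. Hence, for each $k$, infinitely many $y_m$ belong to a single set $Z_{(s,n)}$ with $s$ of length $k$. By (6), $y\in Z_s$, and so $\|T(y)-z\|\le5\rho_k$. Letting $k\to\infty$ gives $z=T(y)$. $\square$

The second lemma raises a convex function wherever this is possible without changing it on a given set $A$. Each raised value is determined by the old value and finitely many linear functionals. The gauge in the proof is modelled on the classical smooth norms of $c_0$; see [4, Chapter V].

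**Lemma 3.2.** *Let $Q$ be regular, $A\subset\operatorname{dom}Q$ and $\eta>0$. Put*
$$S:=\{x\in\operatorname{dom}Q:(Q+\mathrm i_A)^{**}(x)=Q(x)\},$$
*so that $A\subset S$. There is a regular function $Q'$, with $Q\le Q'\le Q+\eta$ and $\operatorname{dom}\partial Q'=\operatorname{dom}\partial Q$, such that:*

(i) *$S=\{x\in\operatorname{dom}Q:Q'(x)=Q(x)\}$, and $\partial Q'=\partial Q$ on $S$;*

(ii) *for each $x\in\operatorname{dom}Q\setminus S$ there is a finite $E\subset Y$ such that $Q'(z)=Q'(x)$ whenever $Q(z)=Q(x)$ and $z-x\perp E$.*

**Proof.** For $t\in c_0$ define
$$N(t):=\inf\Big\{s>0:\sum_k(t_k/s-1)_+^2\le1\Big\}.$$
This is the gauge of a convex set, and $\frac12\sup_k(t_k)_+\le N(t)\le\sup_k(t_k)_+$. So $N$ is convex and $1$-Lipschitz. When $N(t)>0$, it is the only positive solution $s$ of
$$\sum_k(t_k/s-1)_+^2=1.\tag{7}$$
The sum is locally finite, and its derivative in $s$ is negative at the solution. By the implicit function theorem, $N$ is $C^1$ where it is positive. Consequently $N^2$ is convex and $C^1$ on all of $c_0$.

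Since $X$ is separable, $(Q+\mathrm i_A)^{**}$ is the supremum of a sequence of affine functions $\ell_k=\langle\cdot,p_k\rangle+b_k$. This supremum majorizes $Q$, so a point $x\in\operatorname{dom}Q$ belongs to $S$ exactly when $\ell_k(x)\le Q(x)$ for all $k$. Fix $\kappa\in\,]0,\frac12]$ with $\kappa^2\le\eta$. As $Q^*$ is finite, we can choose $\delta_k>0$ with
$$\delta_k(1+\|p_k\|+|b_k|)\le\kappa/k,\qquad \delta_k\sup_X(\ell_k-Q)\le\kappa/k.$$
On $X\times\mathbb R$ put
$$J(x,r):=\big(\delta_k(\ell_k(x)-r)\big)_k\in c_0,\qquad\Phi(x,r):=r+N(J(x,r))^2.$$
The map $J$ is affine with compact linear part. Hence $\Phi$ is convex and $C^1$, and both $\Phi$ and its derivative $(\Phi_x,\Phi_r)$ map weakly convergent sequences to norm convergent ones. On $\operatorname{epi}Q$ we have $N\circ J\le\kappa$, and so $\Phi_r\ge1-2\kappa^2\ge\frac12$. Define
$$Q'(x):=\Phi(x,Q(x))=\min_{r\ge Q(x)}\Phi(x,r)\quad(x\in\operatorname{dom}Q),$$
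and $Q':=+\infty$ elsewhere. Then $Q'\in\Gamma(X)$ and $Q\le Q'\le Q+\eta$. The optimality condition for minimizing $\Phi-y$ over $\operatorname{epi}Q$ gives
$$\partial Q'(x)=\Phi_x(x,Q(x))+\Phi_r(x,Q(x))\,\partial Q(x).\tag{8}$$
Thus $\operatorname{dom}\partial Q'=\operatorname{dom}\partial Q$. Statement (i) follows because $N(J(x,Q(x)))$ vanishes exactly on $S$, and the derivative of $\Phi$ is $(0,1)$ at such points.

For (ii), let $s:=N(J(x,Q(x)))>0$. Choose $k_0$ with $\kappa/k_0\le s$, and let $E:=\{p_1,\dots,p_{k_0}\}$. For $z$ as in (ii), the vectors $J(z,Q(z))$ and $J(x,Q(x))$ have the same first $k_0$ coordinates, and all their other coordinates are at most $s$. So $s$ solves (7) for both, and $Q'(z)=Q'(x)$.

It remains to check regularity. Let $(x_n)$ be minimizing for $Q'-y$ and let $y_n\in\partial Q'(x_n)$. It suffices to show that a subsequence of $(y_n)$ tends to $y$. We may assume that $x_n\rightharpoonup x$ and $Q(x_n)\to r\in[Q(x),+\infty[$. Then $\Phi(x,r)-\langle x,y\rangle=\min(Q'-y)$, which forces $r=Q(x)$ and $y\in\partial Q'(x)$.

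Let $v\in\partial Q(x)$ and $v_n\in\partial Q(x_n)$ correspond to $y$ and $y_n$ through (8). The sequence $(x_n)$ is minimizing for $Q-v$, so $v_n\to v$. The derivatives of $\Phi$ converge in norm, and (8) yields $y_n\to y$. $\square$

The next theorem contains the construction.

**Theorem 3.3.** *Let $Q$ be regular and $a>0$. Assume that, for every $x\in\operatorname{dom}\partial Q$ and every finite $E\subset Y$, there is $z\in X$ such that*
$$z-x\perp E,\qquad Q(z)\le Q(x),\qquad Q(z)+a\le\varphi(z).\tag{9}$$
*Then there is a $\varphi$-Chebyshev set $C$ with*
$$[Q+a\le\varphi]\subset C\subset[Q\le\varphi].$$

**Proof.** Start with $Q_0:=Q$ and $Z_0=A_0=S_0:=\emptyset$. At stage $j\ge1$, given a regular function $Q_{j-1}$, put
$$D_j:=[\varphi+1/j\le Q_{j-1}\le j],\qquad Z_j:=Z_{j-1}\cup\{y:\partial Q_{j-1}^*(y)\cap D_j\ne\emptyset\}.$$
The set $D_j$ is bounded. The set $Z_j$ is closed, by (W) and the weak lower semicontinuity of $\varphi$. We shall extend a map $T$ from $Z_{j-1}$ to $Z_j$ so that its graph stays closed and
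$$T(y)\in\partial Q_{j-1}^*(y),\qquad Q_{j-1}(T(y))=\varphi(T(y))\qquad(y\in Z_j).\tag{10}$$
We then put $A_j:=D_j\cup T(Z_j)$, and let $Q_j$ and $S_j$ be given by Lemma 3.2 applied to $Q_{j-1}$, $A_j$ and $\eta=2^{-j}a$.

Steps 1 and 2 give properties of a completed stage $j$. Step 3 uses them to extend $T$ at stage $j+1$, and Step 4 passes to the limit.

*Step 1. Properties of $S_j$.* We have
$$A_{j-1}\subset A_j,\qquad S_{j-1}\subset S_j.\tag{11}$$
This is clear for $j=1$. For $j\ge2$, the functions $Q_{j-1}$ and $Q_{j-2}$ agree on $A_{j-1}$, which gives $D_{j-1}\subset D_j$ and the first inclusion. The second follows because, for $x\in S_{j-1}$,
$$Q_{j-1}(x)\le(Q_{j-1}+\mathrm i_{A_j})^{**}(x)\le(Q_{j-2}+\mathrm i_{A_{j-1}})^{**}(x)=Q_{j-2}(x)\le Q_{j-1}(x).$$
Also, (10) remains true with $Q_j$ in place of $Q_{j-1}$, since $Q_j\ge Q_{j-1}$ with equality on $A_j$.

Write $q:=Q_{j-1}$. We claim that
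$$x\in S_j\cap\partial q^*(y)\ \Longrightarrow\ y\in Z_j,\tag{12}$$
$$x\in S_j\cap\partial q^*(y),\quad q(x)=\varphi(x)\ \Longrightarrow\ x=T(y).\tag{13}$$
A function and its bi-conjugate have the same conjugate. So $x\in S_j$ implies
$$\inf_{A_j}(q-v)\le q(x)-\langle x,v\rangle\quad\text{for all }v\in Y.\tag{14}$$

Taking $v=y$ shows that $A_j$ contains a minimizing sequence of $q-y$. If infinitely many of its terms lie in $D_j$, then (W) gives a point of $\partial q^*(y)\cap D_j$. Otherwise we may assume that its terms are $T(y_n)$ with $y_n\in Z_j$, and regularity gives $y_n\to y$. In both cases $y\in Z_j$, which proves (12).

Now assume also that $q(x)=\varphi(x)$, and take $v\in\partial\varphi(x)$ in (14). The right-hand side is $\min(\varphi-v)$, whereas $q-v\ge\min(\varphi-v)+1/j$ on $D_j$. So there are $y_n\in Z_j$ such that $(T(y_n))$ is minimizing for $\varphi-v$. By (3), $T(y_n)\to x$, and therefore
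$$q(T(y_n))=\varphi(T(y_n))\to\varphi(x)=q(x).$$
Thus $(T(y_n))$ is minimizing for $q-y$, and regularity gives $y_n\to y$. Since the graph of $T$ is closed, $x=T(y)$.

*Step 2. A Lyapunov property survives outside $Z_j$.* Let $j\ge0$ and $y\notin Z_j$, and let $x\in\partial Q_j^*(y)$ satisfy $Q_j(x)\ge\varphi(x)$. We claim that for every finite $E\subset Y$ there is $z$ such that
$$z\in\partial Q_j^*(y),\qquad z-x\perp E,\qquad\varphi(z)=Q_j(z)=Q_j(x).\tag{15}$$

By Lemma 3.2(i) and (12), $x\notin S_j$. By (11), $x$ belongs to none of $S_1,\dots,S_j$. Applying Lemma 3.2(ii) $j$ times, we may enlarge $E$ so that
$$Q(z)=Q(x),\quad z-x\perp E\quad\Longrightarrow\quad Q_j(z)=Q_j(x).$$
Since $x\in\operatorname{dom}\partial Q_j=\operatorname{dom}\partial Q$, we may also assume that $E$ contains $y$ and a subgradient of $Q$ at $x$.

Let $z'$ be given by (9). On $[x,z']$ we have $Q\le Q(x)$ by convexity and $Q\ge Q(x)$ by the subgradient inequality. Hence $Q_j$ is constant on this segment, and the segment lies in $\partial Q_j^*(y)$. Moreover $Q_j(z')\le Q(z')+a\le\varphi(z')$. The intermediate value theorem gives $z\in[x,z']$ satisfying (15).

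*Step 3. Extension of $T$.* Let $j\ge0$, and now write $q:=Q_j$, $m:=j+1$ and $Z:=Z_m\setminus Z_j$. For $y\in Z$ put
$$P(y):=\{z\in\partial q^*(y):\varphi(z)=q(z)\le m\}.$$
On $\partial q^*(y)$ the function $q$ equals $\langle\cdot,y\rangle-q^*(y)$, so $P(y)$ is closed. It is nonempty by Step 2, applied to a point of $\partial q^*(y)\cap D_m$. We verify the hypotheses of Lemma 3.1.

(a) For a continuous affine function $\ell$, let $H_\ell$ be the set of $y\in Y$ for which some $x\in\partial q^*(y)$ satisfies
$$\varphi(x)\le q(x)\le\min\{m,\ell(x)\}.$$
By (W), $H_\ell$ is closed. Step 2, with the linear part of $\ell$ included in $E$, shows that
$$\{y\in Z:P(y)\cap[\varphi\le\ell]\ne\emptyset\}=Z\cap H_\ell,$$
and this is an $F_\sigma$ set. By (3), each point of $X$ has arbitrarily small neighborhoods of the form $[\varphi\le\ell]$. Since $X$ is separable, each open set is a countable union of sets of this form. This proves (a).

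(b) Choose $R$ with $[\varphi\le m]\subset R\mathbb B$, and a Lipschitz constant $\Lambda>0$ of $\varphi$ on $R\mathbb B$. Given $\delta>0$, fix $\tau>0$ with
$$m\tau\le1,\qquad 2Rm\tau<\delta/2,\qquad\tau<\gamma(R,\delta/2).$$
Let $y\in Z$, $z\in P(y)$ and $\bar x\in\partial q^*(y)\cap D_m$. On $[z,\bar x]$ the function $q-\varphi$ is concave and continuous. It vanishes at $z$ and is at least $1/m$ at $\bar x$. So this segment contains a point $x$ with
$$q(x)-\varphi(x)=\tau,\qquad\|x-z\|\le2Rm\tau,\qquad q(x)\le m.$$

Fix $p\in\partial\varphi(x)$. For each finite $E\ni p$, Step 2 gives $z_E\in P(y)$ with $z_E-x\perp E$ and $\varphi(z_E)=\varphi(x)+\tau$. By the Lipschitz bound and (3),
$$\tau/\Lambda\le\|z_E-x\|<\delta/2.$$
Thus the points $z_E$ lie in $P(y)\cap B(z,\delta)$, and $x$ is in their weak closure. Suppose they could be divided into finitely many sets of diameter at most $\tau/(2\Lambda)$. Then $x$ would be in the weak closure of one of these sets, hence within $\tau/(2\Lambda)$ of some $z_E$. This is impossible, so (b) holds with $r(\delta)=\tau/(2\Lambda)$.

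Lemma 3.1 now defines $T$ on $Z$. The graph of $T$ over $Z_m$ is a union of two closed sets, and (10) holds at stage $m$. The induction is complete.

*Step 4. The limit.* Put
$$Q_\infty:=\sup_jQ_j,\qquad C:=[Q_\infty\le\varphi].$$
Since $Q\le Q_\infty\le Q+a$, the set $C$ satisfies the stated inclusions. By (11), $Q_\infty=Q_{j-1}$ on $A_j$. Fix $y\in Y$, and let $G$ be the nonempty convex set of minimizers of $\max\{Q_\infty,\varphi\}-y$.

*Case 1: $G\subset C$.* Since $\max\{Q_\infty,\varphi\}=\varphi$ on $C$, the set $G$ is exactly the set of minimizers of $\varphi-y$ on $C$. It is a singleton because $\varphi$ is strictly convex.

*Case 2: some $\bar x\in G$ satisfies $Q_\infty(\bar x)>\varphi(\bar x)$.* Choose $j$ so large that
$$\varphi(\bar x)+1/j<Q_{j-1}(\bar x)<j.$$
For any $x\in\operatorname{dom}Q$, the function $Q_{j-1}$ is continuous on $[\bar x,x]$. So an initial part of this segment lies in $D_j$, where $Q_{j-1}=\max\{Q_\infty,\varphi\}$. By convexity, $\bar x$ minimizes $Q_{j-1}-y$. Hence $y\in Z_j$, and $T(y)\in C$ by (10). For every $z\in C$,
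$$(\varphi-y)(z)\ge(Q_j-y)(z)\ge(Q_{j-1}-y)(z)\ge\min(Q_{j-1}-y)=(\varphi-y)(T(y)).$$
So $T(y)$ minimizes $\varphi-y$ on $C$. If $z$ is also a minimizer, equality holds throughout. Then $z\in S_j\cap\partial Q_{j-1}^*(y)$ and $Q_{j-1}(z)=\varphi(z)$, and (13) gives $z=T(y)$. $\square$

For the converse direction we use formula (2).

**Proposition 3.4.** *Let $h$ be lsc and supercoercive. If $h-y$ has at most one minimizer for each $y\in Y$, then $\overline h=h^{**}$.*

**Proof.** Write $g:=h^{**}$. Fix $x_0\in\operatorname{dom}g$, a continuous linear map $\pi:X\to\mathbb R^n$ and $\beta>0$, and put $k(x):=\beta|\pi(x-x_0)|^2$. The continuous convex function $(g+k)^*$ is Fréchet differentiable on a dense subset of the reflexive space $Y$. Let $v$ belong to this subset. Then all minimizing sequences of $g+k-v$ converge in norm to one point $\bar x$. This point minimizes $g-y$, where $y:=v-\nabla k(\bar x)$.

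By (2) and Carathéodory's theorem, there are points $x_i^m\in M_{1/m}h(y)$ and convex weights $\lambda_i^m$, $0\le i\le n$, with $\sum_i\lambda_i^m\pi x_i^m\to\pi\bar x$. After passing to a subsequence, $\lambda_i^m\to\lambda_i$ and each bounded sequence $(\pi x_i^m)_m$ converges.

Consider $w:=\sum_i\lambda_ix_i^{m_i}$, where $m_0,\dots,m_n$ tend to infinity independently. Then $\pi w\to\pi\bar x$ and, by convexity, $(g-y)(w)\to(g-y)(\bar x)$. The difference between $g+k-v$ and $g-y$ is a continuous function of $\pi x$. Therefore $(g+k-v)(w)\to\min(g+k-v)$, and $w\to\bar x$ in norm.

Varying one index at a time shows that $(x_i^m)_m$ is a Cauchy sequence whenever $\lambda_i>0$. Its limit minimizes $h-y$, since $h$ is lsc. By uniqueness these limits coincide, so they equal $\bar x$, and $h(\bar x)=g(\bar x)$.

It follows that $(h+k)^*(v)=(g+k)^*(v)$ for a dense set of $v$, and by continuity also for $v=0$. Thus
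$$\inf_x\{h(x)+\beta|\pi(x-x_0)|^2\}\le g(x_0).$$
Since $h$ is bounded below, letting $\beta\to\infty$ gives $(\pi x_0,g(x_0))\in\operatorname{cl}V_\pi(h)$. By (4), $\overline h(x_0)\le g(x_0)$. The reverse inequality always holds. $\square$

We come to the main theorem.

**Theorem 3.5.** *Let $F\subset X$ be nonempty and closed, and let $h:=\varphi+\mathrm i_F$. Consider the statements:*

(i) *$\overline h=h^{**}$;*

(ii) *for every $\varepsilon>0$ there is a $\varphi$-Chebyshev set $C$ with $F\subset C\subset F+\varepsilon\mathbb B$;*

(iii) *$F$ is a limit of $\varphi$-Chebyshev sets in the Hausdorff distance.*

*Then* (ii) $\Rightarrow$ (iii) $\Rightarrow$ (i). *The three statements are equivalent if all the sets $V_\pi(h)$ are closed and one of the following holds:*

(A) *$F$ is bounded;*

(B) *$X$ is a Hilbert space and $\varphi=\frac12\|\cdot\|^2$.*

**Proof.** The implication (ii) $\Rightarrow$ (iii) is clear.

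*Step 1.* (iii) $\Rightarrow$ (i). Let $C_n\to F$ be $\varphi$-Chebyshev sets, and let $(x,r)$ be a convex combination of points of $\operatorname{epi}h$. It is a limit of convex combinations $(x_n,r_n)$ of points of $\operatorname{epi}(\varphi+\mathrm i_{C_n})$. Fix $\pi$. By Proposition 3.4 and (4), there are $z_n\in C_n$ with
$$|\pi z_n-\pi x_n|\le1/n,\qquad\varphi(z_n)\le r_n+1/n.$$
The sequence $(z_n)$ is bounded, $d(z_n,F)\to0$, and $\varphi$ is Lipschitz on bounded sets. Hence $(\pi x,r)\in\operatorname{cl}V_\pi(h)$. Thus $\operatorname{epi}\overline h$ contains $\overline{\operatorname{co}}\operatorname{epi}h=\operatorname{epi}h^{**}$, which gives (i).

From now on assume (i) and the closedness of the sets $V_\pi(h)$. By Lemma 2.1, $h$ has the Lyapunov property. Write $g:=h^{**}$. In each case we smooth $g$ into a function $Q$ to which Theorem 3.3 applies.

*Step 2.* (i) $\Rightarrow$ (ii) *under* (A). After an equivalent renorming, we may assume that the norm of $Y$ is locally uniformly rotund. Choose $R$ with $F+\mathbb B\subset R\mathbb B$, and a Lipschitz constant $\Lambda$ of $\varphi$ on $R\mathbb B$. Take $c\in\,]0,1[$ with $c<\varepsilon/2$ and $2(\Lambda+1)c<\gamma(R,\varepsilon/2)$. Define
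$$Q(x):=\min_{\|u\|\le c}\Big\{g(x-u)-\sqrt{c^2-\|u\|^2}\Big\}-(\Lambda+1)c.$$
By weak compactness the minimum is attained, and $Q\in\Gamma(X)$. Its domain is bounded, and
$$Q^*(y)=g^*(y)+c\sqrt{1+\|y\|^2}+(\Lambda+1)c.$$

Suppose that the expression in (5) tends to $0$ along points $w_n$ with $\|w_n-y\|=\delta$. Since $\sqrt{1+t^2}$ is strictly convex and increasing for $t\ge0$, both $\|w_n\|$ and $\|(y+w_n)/2\|$ tend to $\|y\|$. Then $w_n\to y$, a contradiction. By Lemma 2.2, $Q$ is regular.

For $z\in F$ and $\|u\|\le c$ we have
$$Q(z+u)\le\varphi(z)-(\Lambda+1)c\le\varphi(z+u)-c.\tag{16}$$
Let $x\in\operatorname{dom}Q$, and write $x=w+u$, where $u$ attains the minimum defining $Q(x)$. Given a finite $E$, the Lyapunov property provides $z\in F$ with $z-w\perp E$ and $g(z)\le\varphi(z)\le g(w)$. Then $z+u$ satisfies (9) with $a=c$. Theorem 3.3 and (16) give a $\varphi$-Chebyshev set $C$ with $F\subset C\subset[Q\le\varphi]$.

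If $x\in C$ is decomposed as above, then $g(w)\le\varphi(w)+2(\Lambda+1)c$. If $d(w,F)\ge\varepsilon/2$, then (3) gives an affine minorant of $h$ with value $\varphi(w)+\gamma(R,\varepsilon/2)$ at $w$, contradicting the choice of $c$. So $d(w,F)<\varepsilon/2$ and $d(x,F)<\varepsilon$.

*Step 3.* (i) $\Rightarrow$ (ii) *under* (B). Identify $Y$ with $X$, write $d:=d(\cdot,F)$, and let $c:=\varepsilon/3$. The function
$$e(s):=\tfrac12s^2-c\sqrt{s^2+4c^2}$$
is increasing on $[0,\infty[$, with $e(0)=-2c^2$ and $e(3c)>0$. For $z\in F$ put
$$f_z(y):=\tfrac12\|y\|^2-e(\|y-z\|)=\langle z,y\rangle-\tfrac12\|z\|^2+c\sqrt{\|y-z\|^2+4c^2},$$
and define
$$f:=\sup_{z\in F}f_z=\tfrac12\|\cdot\|^2-e\circ d,\qquad Q:=f^*.$$
We have
$$Q(x)\ge\|x\|^2-f(x)=\varphi(x)+e(d(x)).\tag{17}$$
So $Q$ is supercoercive, and $d<\varepsilon$ on $[Q\le\varphi]$. If $z\in F$ and $s:=\|x-z\|\le c$, a direct computation gives
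$$Q(x)\le f_z^*(x)=\varphi(x)-\tfrac12s^2-2c\sqrt{c^2-s^2}\le\varphi(x)-\tfrac12c^2.\tag{18}$$

On any ball, the supremum defining $f$ may be restricted to a bounded set of points $z$. The corresponding functions $f_z$ are strongly convex on that ball with a common constant. Hence $Q^*=f$ satisfies (5), and $Q$ is regular.

To check (9), recall that $d^2=\|\cdot\|^2-2g^*$. The chain rule for directional derivatives yields
$$\partial f(y)=(1-\lambda)y+\lambda\,\partial g^*(y),\qquad\lambda:=1-\frac{c}{\sqrt{d(y)^2+4c^2}}>0.$$
Let $x\in\operatorname{dom}\partial Q$, say $x=(1-\lambda)y+\lambda w$ with $w\in\partial g^*(y)$. Given a finite $E$, choose $z\in F$ with $z-w\perp E\cup\{y\}$ and $\varphi(z)\le g(w)$. Then $z\in\partial g^*(y)$ and $z$ minimizes $h-y$, so $\|y-z\|=d(y)$.

The point $x':=(1-\lambda)y+\lambda z$ belongs to $\partial f(y)$, and $x'-x\perp E\cup\{y\}$. Therefore $Q(x')=Q(x)$. Moreover $\|x'-z\|=(1-\lambda)d(y)\le c$. By (18), $x'$ satisfies (9) with $a=c^2/2$. Theorem 3.3, together with (17) and (18), gives (ii). $\square$

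**Remark 3.6.** If $F$ is weakly closed, the sets $V_\pi(h)$ are closed and (i) means that $F$ is convex. The theorem thus includes the classical conclusion for weakly closed Chebyshev sets in separable Hilbert spaces.

On the other hand, let $F$ be the unit sphere of $\ell^2$ and $\varphi=\frac12\|\cdot\|^2$. Then $h^{**}=\frac12+\mathrm i_{\mathbb B}$, and the Lyapunov property is immediate. So there are Chebyshev sets that contain the sphere and lie in an arbitrarily thin shell around it.

**Remark 3.7.** We do not know whether the closedness of the sets $V_\pi(h)$ can be dropped from the implication (i) $\Rightarrow$ (ii).

## 4. Some applications to Chebyshev sets and integral functionals

Let $\Omega$ be a nonempty bounded open subset of a Euclidean space, with Lebesgue measure. Let $1<p<\infty$ and $L^p:=L^p(\Omega;\mathbb R^m)$. For a measurable multifunction $K:\Omega\rightrightarrows\mathbb R^m$ with closed values, put
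$$F_K:=\{u\in L^p:u(t)\in K(t)\text{ a.e.}\}.$$

The following lemma is a classical form of Lyapunov's convexity theorem. We include the extreme point proof, which goes back to Lindenstrauss [10]. It uses the fact that the epigraph of an lsc supercoercive function on $\mathbb R^m$ has a closed convex hull; see [2].

**Lemma 4.1.** *Let $\omega:\mathbb R^m\to\mathbb R$ be convex, with $\alpha|v|^p-\beta\le\omega(v)\le\beta(1+|v|^p)$ for some $\alpha,\beta>0$. If $F_K\ne\emptyset$, then $h(u):=\int_\Omega\omega(u)+\mathrm i_{F_K}(u)$ has the Lyapunov property, and*
$$h^{**}(u)=\int_\Omega k_t(u(t))\,dt,\qquad k_t:=(\omega+\mathrm i_{K(t)})^{**}.$$

**Proof.** The formula follows from two applications of Rockafellar's theorem that conjugation commutes with integration for normal integrands [13]. Given $x\in\operatorname{dom}h^{**}$ and a finite $E$, let $z$ be an extreme point of the nonempty weakly compact convex set
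$$\Sigma:=\{u:u-x\perp E,\ h^{**}(u)\le h^{**}(x)\}.$$

Suppose that $(z(t),k_t(z(t)))$ is not extreme in $\operatorname{epi}k_t$ on a set $\Omega'$ of positive measure. By measurable selection and scaling, there are bounded measurable functions $w,b$ on $\Omega'$ with $w(t)\ne0$ and
$$k_t(z(t)\pm w(t))\le k_t(z(t))\pm b(t).$$
Since $L^\infty(\Omega')$ is infinite-dimensional, it contains $\theta\ne0$ with $|\theta|\le1$, $\theta w\perp E$ and $\int\theta b=0$. Then $z\pm\theta w\in\Sigma$, a contradiction.

So $(z(t),k_t(z(t)))$ is almost everywhere an extreme point of $\operatorname{epi}k_t=\operatorname{co}\operatorname{epi}(\omega+\mathrm i_{K(t)})$. It therefore belongs to $\operatorname{epi}(\omega+\mathrm i_{K(t)})$, and $h(z)=h^{**}(z)\le h^{**}(x)$. $\square$

**Corollary 4.2.** *Assume that $F_K\ne\emptyset$, and let $\varepsilon>0$.*

(a) *If $p=2$, there is a Chebyshev set $C\subset L^2$ with $F_K\subset C\subset F_K+\varepsilon\mathbb B$.*

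(b) *If $1<p<\infty$ and $F_K$ is bounded, there is a set $C$ with $F_K\subset C\subset F_K+\varepsilon\mathbb B$ on which every linear perturbation of $\|\cdot\|_p^p$ has exactly one minimizer.*

**Proof.** The function $\|\cdot\|_p^p$ is uniformly convex on bounded sets. Apply Lemmas 4.1 and 2.1, and then Theorem 3.5. $\square$

Part (a) covers the characteristic functions of measurable sets, the integer-valued functions, and the controls with values in any fixed nonempty closed set. The idea of seeking nonconvex Chebyshev sets through integral functionals on $L^2$ appears, with a different and conditional construction, in Ricceri [12].

We next treat unconstrained problems with a nonconvex objective.

**Theorem 4.3.** *Let $W:\mathbb R^m\to\mathbb R$ satisfy, for some $\alpha,\beta>0$ and all $v,v'$,*
$$W(v)\ge\alpha|v|^p-\beta,\qquad|W(v)-W(v')|\le\beta(1+|v|+|v'|)^{p-1}|v-v'|.$$
*Put $I(u):=\int_\Omega W(u)$. For all $\rho,\varepsilon>0$ there is a function $\widetilde I:L^p\to\mathbb R$, Lipschitz on bounded sets, such that $|\widetilde I-I|\le2\varepsilon$ on $\rho\mathbb B$ and $\widetilde I-y$ has exactly one minimizer on $L^p$ for every $y\in(L^p)^*$.*

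**Proof.** We may assume that $\varepsilon\le1$. Put $g(u):=\int_\Omega W^{**}(u)$ and $K:=\{v:W(v)=W^{**}(v)\}$. Both $I$ and $g$ are Lipschitz on bounded sets, and they agree on $F_K$. Each point of the graph of $W^{**}$ is a convex combination of points of the graph of $W$, and those with positive weight lie over $K$. Hence $(W^{**}+\mathrm i_K)^{**}=W^{**}$.

Let $R:=1+\sup\{g(u):\|u\|\le\rho+1\}$. Choose $\eta>0$ so that $\eta\|u\|^p\le\varepsilon$ on the bounded set $[g\le R]$. Define
$$\varphi:=g+\eta\|\cdot\|^p,\qquad F:=F_K\cap[\varphi\le R].$$
By Lemma 4.1 with $\omega=W^{**}$, each $u\in(\rho+1)\mathbb B$ is in the weak closure of $\{z\in F_K:g(z)\le g(u)\}$. These points $z$ satisfy $\varphi(z)\le g(u)+\varepsilon\le R$. So $F\ne\emptyset$, and
$$(\varphi+\mathrm i_F)^{**}\le g+\varepsilon\le I+\varepsilon\quad\text{on }(\rho+1)\mathbb B.\tag{19}$$

By Lemma 4.1 with $\omega=W^{**}+\eta|\cdot|^p$, the sets $V_\pi(\varphi+\mathrm i_{F_K})$ are closed and convex. Their intersections with $\{r\le R\}$ are compact and convex, and adding $\{0\}\times\mathbb R_+$ to these gives the sets $V_\pi(\varphi+\mathrm i_F)$. The latter are therefore closed and convex. Lemma 2.1 and Theorem 3.5 provide a $\varphi$-Chebyshev set $C\supset F$, which we take so close to $F$ that $I\le g+\varepsilon$ on $C$.

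Let $G:=(\varphi+\mathrm i_C)^{**}$ and
$$I_0:=\max\{G,\ I-\varepsilon\}+\varepsilon\min\{1,d(\cdot,C)\}.$$
This function is lsc and bounded below. On $C$ it equals $G=\varphi$, and on $\operatorname{dom}G\setminus C$ it exceeds $G$. Since $\inf(G-y)=\min_C(\varphi-y)$, the function $I_0-y$ has exactly one minimizer $z(y)$. By (19),
$$I-\varepsilon\le I_0\ \text{ on }L^p,\qquad I_0\le I+2\varepsilon\ \text{ on }(\rho+1)\mathbb B.$$

Finally, put $\widetilde I(u):=\inf_z\{I_0(z)+\lambda\|u-z\|^2\}$. This function is finite and Lipschitz on bounded sets. Since $I$ is bounded below and Lipschitz on $(\rho+1)\mathbb B$, we have $|\widetilde I-I|\le2\varepsilon$ on $\rho\mathbb B$ when $\lambda$ is large.

Let $w(y)$ be the minimizer of $\lambda\|\cdot\|^2-y$. Then $z(y)+w(y)$ minimizes $\widetilde I-y$. Conversely, let $u$ minimize $\widetilde I-y$, and let $(z_n)$ approach the infimum defining $\widetilde I(u)$. Then $(z_n)$ is minimizing for $I_0-y$, and $(u-z_n)$ is minimizing for $\lambda\|\cdot\|^2-y$. Uniform convexity gives $u-z_n\to w(y)$. Since $I_0$ is lsc, $u-w(y)=z(y)$. $\square$

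The last application shows that the linear sections of a Chebyshev set are, up to $\varepsilon$, arbitrary.

**Corollary 4.4.** *For every nonempty closed $M\subset\ell^2$ and every $\varepsilon>0$, there is a Chebyshev set $C$ in the Hilbert space $\ell^2\times\ell^2$ such that $M\times\{0\}\subset C$ and*
$$d(y,M)-\varepsilon\le d((y,0),C)\le d(y,M)\qquad\text{for all }y\in\ell^2.$$

**Proof.** Put $\varphi(x,v):=\frac12\|x\|^2+\frac12\|v\|^2$ and $g:=(\frac12\|\cdot\|^2+\mathrm i_M)^{**}$. Consider the closed set
$$F:=\{(x,v):g(x)\le\varphi(x,v)\}\supset M\times\{0\}.$$
The lsc convex function $k(x,v):=\max\{g(x),\varphi(x,v)\}$ minorizes $h:=\varphi+\mathrm i_F$, so $k\le h^{**}$.

Given $(x,v)\in\operatorname{dom}k$ and a finite $E$, choose a vector $w$, orthogonal to $v$, with $(0,w)\perp E$ and with its length adjusted so that $\varphi(x,v+w)=k(x,v)$. Then $(x,v+w)\in F$ and $h(x,v+w)\le h^{**}(x,v)$. So $h$ has the Lyapunov property. Moreover,
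$$\tfrac12d((y,0),F)^2\ge\inf(g-y)+\tfrac12\|y\|^2=\tfrac12d(y,M)^2.$$
The set $C$ given by Theorem 3.5 in case (B) has the required properties. $\square$

## References

[1] E. Asplund: Čebyšev sets in Hilbert space, Trans. Amer. Math. Soc. 144 (1969) 235–240.

[2] J. Benoist, J.-B. Hiriart-Urruty: What is the subdifferential of the closed convex hull of a function?, SIAM J. Math. Anal. 27 (1996) 1661–1679.

[3] R. Correa, A. Hantoute, P. Pérez-Aros: On the Klee–Saint Raymond's characterization of convexity, SIAM J. Optim. 26 (2016) 1312–1321.

[4] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[5] I. Ekeland, R. Temam: Convex Analysis and Variational Problems, North-Holland, Amsterdam (1976).

[6] J.-B. Hiriart-Urruty, M. A. López, M. Volle: The $\varepsilon$-strategy in variational analysis: illustration with the closed convexification of a function, Rev. Mat. Iberoam. 27 (2011) 449–474.

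[7] G. G. Johnson: A nonconvex set which has the unique nearest point property, J. Approx. Theory 51 (1987) 289–332.

[8] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[9] V. Klee: Convexity of Chebyshev sets, Math. Ann. 142 (1961) 292–304.

[10] J. Lindenstrauss: A short proof of Liapounoff's convexity theorem, J. Math. Mech. 15 (1966) 971–972.

[11] M. A. López, M. Volle: A formula for the set of optimal solutions of a relaxed minimization problem. Applications to subdifferential calculus, J. Convex Anal. 17 (2010) 1057–1075.

[12] B. Ricceri: A conjecture implying the existence of non-convex Chebyshev sets in infinite-dimensional Hilbert spaces, arXiv:1101.2992 (2011).

[13] R. T. Rockafellar: Integral functionals, normal integrands and measurable selections, in: Nonlinear Operators and the Calculus of Variations, Lecture Notes in Math. 543, Springer, Berlin (1976) 157–207.

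[14] T. Ruf, B. Schmidt: Unique minimizers and the representation of convex envelopes in locally convex vector spaces, arXiv:2108.05619 (2021).

[15] J. Saint Raymond: Characterizing convex functions by variational properties, J. Nonlinear Convex Anal. 14 (2013) 253–262.

[16] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.

[17] M. Volle, J.-B. Hiriart-Urruty: A characterization of essentially strictly convex functions on reflexive Banach spaces, Nonlinear Anal. 75 (2012) 1617–1622.

[18] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, Singapore (2002).

[19] Nonconvex Chebyshev sets in real Hilbert spaces, preprint, arXiv:2612.13653 (2026).
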